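\documentclass[aps,prx,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{hyperref}
\providecommand{\per}{\operatorname{per}}
\providecommand{\tr}{\operatorname{tr}}
\providecommand{\diag}{\operatorname{diag}}
\providecommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Computing Large Random Permanents: A Matrix-Scaling Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $2k$-th moment of the permanent of an $N\times N$ complex Gaussian matrix is a partition function at inverse temperature $k$. We study the corresponding Gibbs measure, the Gaussian law reweighted by $|\per M|^{2k}$, for fixed integer $k\ge3$ and $N\to\infty$. We prove that it is mutually contiguous with an explicit planted ensemble, in which the matrix hides a complex scaling with unit row and column sums and has one outlying singular value, close to $(\sqrt k+1/\sqrt k)\sqrt N$. With probability tending to one under this measure, the scaling and one determinant give the permanent, phase included, up to a factor $1+o(1)$. A deterministic algorithm finds the scaling and evaluates the formula in $O(N^3\ln N)$ arithmetic operations. The results extend to any real $k>2$ at which the replica formula for the moment is valid. In the Gaussian model of boson sampling, the rare outputs that dominate the variance of the cross-entropy estimator thus have classically computable probabilities.
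\end{abstract}

\maketitle

\section{Introduction}

A sum of $N!$ positive terms can be estimated without listing them. Exact evaluation of a permanent is $\#\mathrm P$-hard~\cite{Valiant}, but nonnegative matrices admit a randomized approximation scheme~\cite{JSV}, and an older idea already goes a long way. Sinkhorn showed that a positive matrix can be made doubly stochastic by rescaling its rows and columns~\cite{Sinkhorn}. The scaling factors determine the permanent within a factor $e^N$~\cite{LSW}. McCullagh observed that, for sufficiently flat matrices, a determinant supplies what is missing~\cite{McCullagh}.

Complex entries change the problem, because the terms now cancel. Boson sampling rests on the belief that the permanent of a complex Gaussian matrix is hard to approximate~\cite{AA}. Efficient methods have accordingly been sought where cancellations are weaker. Barvinok treated matrices close to the all-ones matrix~\cite{Barvinok}, and Eldar and Mehraban random matrices with a slowly vanishing mean~\cite{EM}. The required mean was lowered to $1/\mathrm{polylog}\,N$ by Ji, Jin and Lu~\cite{JJL}, and to $N^{-1/3+\epsilon}$ by Koehler and Leung~\cite{KL}. Message-passing approximations for complex matrices are studied in Ref.~\cite{ZV}.

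A separate line of work concerns the statistics of Gaussian permanents: their moments~\cite{Fyodorov,Nezami} and their anticoncentration~\cite{KL2}. Facchi, Mariano, Parisi, Pascazio and Scardicchio recently read the $2k$-th moment as the partition function of a system whose configurations are matrices, with inverse temperature $k$ and energy $-\ln|\per M|^2$~\cite{FMPPS}. They found a stable replica-symmetric saddle point for $k>2$, and obtained the moment together with its prefactor.

Here we ask about the \emph{states} of that system. What do the matrices that dominate the moment look like, and is their energy still hard to compute? Infinite temperature, $k=0$, is the conjecturally hard Gaussian problem, and $k=1$ describes the outputs of a boson sampler. We show that for integer $k\ge3$ the problem is easy. A typical matrix of the Gibbs measure has a distinguished complex Sinkhorn scaling, which can be found efficiently and which determines the permanent with vanishing relative error.

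These matrices lie outside the range of the earlier methods. Their entries have mean zero and their norm is $O(\sqrt N)$, whereas the biased matrices of Ref.~\cite{KL} have norm at least $N^{2/3}$ (that work reaches a better, inverse polynomial, accuracy on its ensemble). After scaling, the entries have size $N^{-1/2}$, against $N^{-1}$ under McCullagh's conditions. Gurvits' estimator, whose error is a fraction of $\|M\|^N$~\cite{Gurvits}, does not help either: we shall see that $|\per M|<e^{-N}\|M\|^N$.

Section~II defines the Gibbs measure and states the algorithmic result. Section~III introduces the planted ensemble, states the structural result, and counts scalings with the Kac--Rice formula. The count reproduces the replica prefactor of Ref.~\cite{FMPPS} exactly.

Section~IV describes the algorithm. Section~V proves both theorems, using the agreement of the prefactors to show that there is no room for any other kind of matrix. Section~VI discusses boson sampling, and Section~VII the limitations of the results. The Appendix contains the proofs of four lemmas.

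\section{The Gibbs measure and complex scalings}

Let $M$ be an $N\times N$ matrix of independent standard complex Gaussians, with law $P$ and average $\langle\cdot\rangle$. Put $Y=|\per M|^2/N!$. The Gibbs measure is
\begin{equation}
P_k(dM)=\frac{Y^k}{\langle Y^k\rangle}\,P(dM).
\end{equation}
Throughout, $k>2$ is fixed, $N\to\infty$, and
\begin{equation}
v=\frac1{k-1},\qquad \Lambda(k)=2\ln\Gamma(k+1)-k\ln k .
\end{equation}
We fix $\theta$ with $v<\theta^3<1$. The letter $C$ denotes constants depending only on $k$, and $C_L$, $C_s$ may also depend on their subscript.

We use the following result of Ref.~\cite{FMPPS}, Sec.~IV\,A: for integer $k\ge3$,
\begin{equation}
\label{eq:input}
\langle Y^k\rangle=(1+o(1))\,\mathcal Z_N,\qquad
\mathcal Z_N=k^{-1/2}(2\pi N)^{\frac{k-1}2}(1-v^2)^{-\frac{(k-1)^2}2}e^{N\Lambda(k)} .
\end{equation}
It is obtained by Laplace's method from an exact integral over $k\times k$ matrices $y$. One step, that the replica-symmetric orbit is the only global maximum, is checked there numerically. As those authors anticipate, it follows from Theorem~1.1 of Ref.~\cite{CLL}: $|\per y|$ is at most $k!\,k^{-k/2}$ times the product of the lengths of the columns, and for $k>2$ and nonzero columns equality requires rank one and constant modulus within each column. Equation~\eqref{eq:input} is therefore rigorous.

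A \emph{scaling} of $M$ is a pair $w,z\in\mathbb C^N$ such that all row and column sums of $B_{ij}=w_iM_{ij}z_j$ equal one. We identify $(w,z)$ with $(\lambda w,z/\lambda)$. With $J$ the all-ones matrix, set
\begin{equation}
K=B-J/N,\qquad \Delta=\det(1-K^TK),\qquad
\Delta^{-1/2}=\exp\sum_{l\ge1}\frac{\tr(K^TK)^l}{2l},
\end{equation}
the last definition applying when the series converges. Here $K^T$ is the transpose, not the adjoint. Unlike a positive matrix, a complex matrix generally has many scalings, so one has to select the right one.

\begin{theorem}
\label{thm:alg}
Let $k\ge3$ be an integer. With $P_k$-probability tending to one, $M$ has a scaling for which
\begin{equation}
\label{eq:formula}
\per M=(1+o(1))\,\frac{N!}{N^N}\,\frac{\Delta^{-1/2}}{\prod_iw_i\prod_jz_j}.
\end{equation}
There is a deterministic algorithm, depending on $k$, that uses $O(N^3\ln N)$ operations and returns a number $\mathcal A(M)$ such that $\mathcal A(M)/\per M\to1$ in $P_k$-probability.
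\end{theorem}

Arithmetic operations, comparisons, square roots and one final exponential are exact and have unit cost.

The proofs use the integrality of $k$ only through~\eqref{eq:input}. Theorem~\ref{thm:alg}, and Theorem~\ref{thm:planted} below, thus hold at every real $k>2$ for which~\eqref{eq:input} holds; an evaluation of the function $\omega$ of Sec.~IV\,B then counts as one operation. We do not prove~\eqref{eq:input} for noninteger $k$.

\section{The planted ensemble}

\subsection{Definition}

We construct a law $Q$ on matrices equipped with a scaling. Let $\xi_i,\xi_i'$, $1\le i\le N$, be Gamma variables of shape $k+1$, and $\xi_0$ a Gamma variable of shape $(k+2)N-1$, all independent and of unit scale. Put
\begin{equation}
\alpha_i=\frac{1/\xi_i}{\sum_l1/\xi_l},\quad
\beta_j=\frac{1/\xi'_j}{\sum_l1/\xi'_l},\quad
u=\frac1{N^2}\sum_i\frac1{\alpha_i},\quad
u'=\frac1{N^2}\sum_j\frac1{\beta_j},\quad
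\sigma=\frac{N^2(u+u'-1)}{\xi_0}.
\end{equation}
Choose $w,z$ with independent uniform phases and $|w_i|^2=\sigma\alpha_i$, $|z_j|^2=\beta_j$. Finally, draw a Gaussian matrix $M$ conditioned on the linear constraints that make $(w,z)$ a scaling.

\begin{theorem}
\label{thm:planted}
Let $k\ge3$ be an integer. The measure $P_k$ and the law of $M$ under $Q$ are mutually contiguous: a sequence of events has vanishing probability under one if and only if it does under the other. If $\lambda_1\ge\lambda_2\ge\dots$ are the singular values of $M/\sqrt N$, then in $P_k$-probability
\begin{equation}
\label{eq:limits}
\lambda_1\to\sqrt k+\frac1{\sqrt k},\qquad \lambda_2\to2,\qquad \frac1N\ln Y\to\Lambda'(k).
\end{equation}
\end{theorem}

Given $(w,z)$, the conditional mean of $B_{ij}$ is $\alpha_i+\beta_j-N\alpha_i\beta_j$. Hence
\begin{equation}
K=-ab^T+G,\qquad a_i=\sqrt N(\alpha_i-1/N),\qquad b_j=\sqrt N(\beta_j-1/N),
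\end{equation}
where $G$ is a centered circular Gaussian matrix with covariance $\Sigma\otimes\Sigma'$,
\begin{equation}
\Sigma=\sqrt\sigma\,(\diag\alpha-\alpha\alpha^T),\qquad \Sigma'=\sqrt\sigma\,(\diag\beta-\beta\beta^T).
\end{equation}
Write $\nu_i=\sqrt\sigma\,\alpha_i$ and $u_0=(k+1)/k$. Since $\E\xi_1^{-1}=1/k$ and $\E\xi_1^{-2}=v/k$, the law of large numbers gives
\begin{equation}
\label{eq:typical}
u\to u_0,\qquad \frac\sigma N\to\frac1k,\qquad \sum_ia_i^2,\ \sum_i\nu_i^2,\ \tr\Sigma^2\to v,\qquad \max_i(|a_i|+\nu_i)\to0,
\end{equation}
and likewise for the columns. Limits are in probability. When averaging over $G$ we fix $(w,z)$ and assume such limits, which is legitimate along almost surely convergent subsequences.

The law $Q$ is invariant under $G\to tG$ for $|t|=1$. Let $M_t$, $K_t$ be the resulting matrices, and define, for complex $x$ and $t$,
\begin{equation}
\Delta(x,t)=\det(1-xK_t^TK_t),\qquad p(t)=\frac{N^N}{N!}\per(J/N+K_t),\qquad R(t)=p(t)\,\Delta(1,t)^{1/2}.
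\end{equation}
Omitted arguments equal one. Formula~\eqref{eq:formula} says that $R\to1$.

\subsection{The Kac--Rice formula}

We count scalings as one counts critical points of a spin glass~\cite{AW,Subag}. Fix $z_N=1$, and view the $N$ row sums and the first $N-1$ column sums of $B$ as functions of the $\ln w_i$ and $\ln z_j$. At a scaling, their complex Jacobian is a principal cofactor of $1-B^TB$. This symmetric matrix annihilates the constant vector, so the cofactor is $\Delta/N$.

For given $(w,z)$, define $\sigma,\alpha,\beta$ by $|w_iz_j|^2=\sigma\alpha_i\beta_j$ and $\sum\alpha_i=\sum\beta_j=1$. Under $P$ the $2N-1$ sums are Gaussian. A Schur complement shows that their covariance has determinant $\sigma^{2N-1}\prod_i\alpha_i\beta_i$. The exponent of their density at $(1,\dots,1)$ is minus
\begin{equation}
\sum_{i,j}\frac{(\alpha_i+\beta_j-N\alpha_i\beta_j)^2}{\sigma\alpha_i\beta_j}=\frac{N^2(u+u'-1)}\sigma .
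\end{equation}
Lebesgue measure in the logarithmic coordinates is $\pi^{2N-1}d\sigma\,d\alpha\,d\beta/(\sigma\prod_i\alpha_i\beta_i)$ times the uniform law of the phases, where $d\alpha=d\alpha_1\cdots d\alpha_{N-1}$. Finally, $Y=N!\,N^{-2N}|p|^2/(\sigma^N\prod_i\alpha_i\beta_i)$. For any function $F\ge0$ of a matrix and a scaling that vanishes when $\Delta=0$, the Kac--Rice (area) formula therefore gives
\begin{equation}
\Big\langle Y^k\sum_{\text{scalings}}F\Big\rangle=\frac{N!^k}{N^{2kN+2}}\int\frac{d\sigma}\sigma\,d\alpha\,d\beta\;
\frac{e^{-N^2(u+u'-1)/\sigma}}{\sigma^{(k+2)N-1}\prod_i(\alpha_i\beta_i)^{k+2}}\;
\E_Q\big[|\Delta|^2|p|^{2k}F\,\big|\,\sigma,\alpha,\beta\big].
\end{equation}

The dependence of the weight on $\sigma$ is the one prescribed by $Q$. The density of $\alpha$ under $Q$ is $\Gamma((k+1)N)\,\Gamma(k+1)^{-N}(N^2u)^{-(k+1)N}\prod_i\alpha_i^{-k-2}$. Dividing by these densities, we obtain
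\begin{equation}
\label{eq:KR}
\Big\langle Y^k\sum_{\text{scalings}}F\Big\rangle=\mathcal Z_N\,\E_Q\big[V|R|^{2k}F\big],
\end{equation}
where
\begin{equation}
\begin{split}
V&=\frac{N!^k\,\Gamma(k+1)^{2N}\,\Gamma((k+2)N-1)}{\mathcal Z_N\,\Gamma((k+1)N)^2}\,(u+u'-1)\,e^{N\varphi(u,u')}\,|\Delta|^{2-k},\\
\varphi(u,u')&=(k+1)\ln(uu')-(k+2)\ln(u+u'-1).
\end{split}
\end{equation}
By Stirling's formula and~\eqref{eq:typical},
\begin{equation}
\label{eq:V}
V=(1+o(1))\,\frac{k+1}{\sqrt{k(k+2)}}\,(1-v^2)^{\frac{(k-1)^2}2}\,e^{N[\varphi(u,u')-\varphi(u_0,u_0)]}\,|\Delta|^{2-k}.
\end{equation}

\subsection{Fluctuations and the prefactor}

The point $(u_0,u_0)$ is stationary for $\varphi$, and the Hessian there has eigenvalues $-k^2/(k+1)$ and $k^3/[(k+1)(k+2)]$. Since $u$ is the product of the sample means of $\xi_i$ and $1/\xi_i$, the variables $\sqrt N(u-u_0)$ and $\sqrt N(u'-u_0)$ converge to independent centered Gaussians of variance $2(k+1)/[k^2(k-1)]$. The exponential in~\eqref{eq:V} thus converges in law to a variable with mean
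\begin{equation}
\label{eq:mean1}
\Big(1+\frac2{k-1}\Big)^{-1/2}\Big(1-\frac{2k}{(k-1)(k+2)}\Big)^{-1/2}=\frac{k-1}{k+1}\sqrt{\frac{k+2}{k-2}} .
\end{equation}

\begin{lemma}
\label{lem:det}
Under $Q$, conditionally on $(w,z)$, the function $\Delta(x,t)$ converges in law, in the uniform topology on $|x|,|t|\le1/\theta$, to
\[
(1-v^2x)\exp\Big[-\sum_{l\ge1}\sqrt{2/l}\,(vxt^2)^l\zeta_l\Big],
\]
where the $\zeta_l$ are independent standard complex Gaussians.
\end{lemma}

At $x=t=1$ the sum has variance $-2\ln(1-v^2)$, so the limit of $|\Delta|^{2-k}$ has mean $(1-v^2)^{-k(k-2)/2}$. It is independent of the limit of the exponential. Multiplying by~\eqref{eq:mean1} and by the constant in~\eqref{eq:V}, and using $1-v^2=k(k-2)/(k-1)^2$, we find that
\begin{equation}
\label{eq:one}
V\ \text{converges in law to a positive variable of mean exactly }1.
\end{equation}
In other words, scalings weighted by the right-hand side of~\eqref{eq:formula} account for the whole of $\mathcal Z_N$.

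We shall not need to estimate $R$ directly. Its Taylor coefficients suffice.

\begin{lemma}
\label{lem:taylor}
Each fixed Taylor coefficient of $R(t)-1$ at $t=0$ tends to zero in $Q$-probability.
\end{lemma}

\section{Finding the scaling}

\subsection{The spike}

Vectors now live either on the rows or on the columns. Let $H$ act as $M/\sqrt N$ on the latter and as $M^T/\sqrt N$ on the former. We use the normalized bilinear product $x\cdot y=N^{-1}\sum_ix_iy_i$ and norm $\|x\|^2=\bar x\cdot x$, so that $x\cdot Hy=y\cdot Hx$.

Let $f$ be $w/\|w\|$ on the rows and $z/\|z\|$ on the columns. The scaling equations read
\begin{equation}
Hf=h,\qquad h_i=\kappa/f_i,\qquad \kappa=\sqrt{N/\sigma}\to\sqrt k .
\end{equation}
On the rows $|h_i|^2=\kappa^2/(N\alpha_i)$, and similarly on the columns. So, on each side and up to a common factor $1+o(1)$, the $h_i$ are an independent sample from the density
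\begin{equation}
\label{eq:prior}
|h|^{2k}e^{-|h|^2}/\big(\pi\Gamma(k+1)\big).
\end{equation}
The vector $h^\perp=h-\kappa\bar f$ satisfies $h^\perp\cdot f=0$ and $\|h^\perp\|\to1$. Under $Q$,
\begin{equation}
\label{eq:H}
H\phi=(\bar f\cdot\phi)\,h+(h^\perp\cdot\phi)\,\bar f+W\phi ,
\end{equation}
where $W$ acts, like $H$, through a matrix and its transpose. That matrix is a Ginibre matrix $X$, with entries of variance $1/N$, projected so that $Wf=0$ on both sides. For $M_t$ one replaces $W$ by $tW$.

Choose orthonormal bases starting with the directions of $\bar f$ on the rows and $f$ on the columns, and complete them at random. In these bases $M/\sqrt N$ has corner entry $\kappa$. The rest of its first row and column are isotropic vectors of length $1+o(1)$, and the remaining block is Ginibre. Up to $o(1)$ in operator norm, this is a Ginibre matrix with $\sqrt k$ added to one entry. For a Ginibre matrix plus a rank-one matrix of norm $\vartheta>1$, the two largest singular values tend to $\vartheta+1/\vartheta$ and $2$~\cite{BGN}. This proves the first two limits in~\eqref{eq:limits} under $Q$.

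\subsection{Message passing}

The top singular vectors are only correlated with the scaling. We improve them by approximate message passing~\cite{Bolthausen,BM}.

In scalar expectations, let $h$ have density~\eqref{eq:prior}, $f=\sqrt k/h$, and $y=h+\tau Z$ with $Z$ an independent standard complex Gaussian. Put $q=1/(1+\tau^2)$. Let $\psi(x)={}_1F_1(-k;1;-x)=\E|\sqrt x+Z|^{2k}/\Gamma(k+1)$, a Laguerre polynomial for integer $k$, and let $\omega=\psi'/\psi$. Given $y$, the law of $h$ is a Gaussian of mean $qy$ and variance $1-q$, reweighted by $|h|^{2k}$. Differentiating its normalization with respect to the mean gives
\begin{equation}
\label{eq:denoiser}
\E[f|y]=\frac{\bar y\,\omega(q|y|^2/\tau^2)}{\sqrt k\,\tau^2}.
\end{equation}
We define $q'=\E\big|\E[f|y]\big|^2$ and $F_\tau(y)=\E[f|y]/q'$, and update $\tau$ by $\tau'^2=1/q'-1$.

\emph{Step 1.} Compute top singular vectors $\pi,\pi'$ of norm one, with $H\bar\pi'=\lambda_1\pi$ and $H\bar\pi=\lambda_1\pi'$. Because of the gap, $O(\ln N)$ squarings of $MM^*$ give them to exponential accuracy. Set
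\begin{equation}
\label{eq:init}
y_0=\frac k{\sqrt{k-1}}\,\pi,\qquad \phi_{-1}=\sqrt{\frac k{k-1}}\;\bar\pi',\qquad \tau_0^2=v .
\end{equation}

\emph{Step 2.} For $0\le j<T$, with $F_j=F_{\tau_j}$ applied entrywise and $\tau_{j+1}=\tau_j'$, compute
\begin{equation}
\label{eq:amp}
\phi_j=F_j(y_j),\qquad y_{j+1}=H\phi_j-\chi_j\bar\phi_{j-1},\qquad \chi_j=\E\,\frac{\partial F_j}{\partial\bar y}(h+\tau_jZ).
\end{equation}

\begin{lemma}
\label{lem:amp}
For every $\eta>0$ there is $T=T(k,\eta)$ such that, with $Q$-probability tending to one, for all $|t|=1$, Steps 1 and 2 applied to $M_t$ give a vector $y_T$ within distance $\eta$ of $h$, up to a phase.
\end{lemma}

\subsection{Sinkhorn iteration}

Sinkhorn's iteration is $y\mapsto H(1/y)$. Its pole is dangerous, since the smallest $|h_i|$ tends to zero with $N$. We therefore remove the pole at first and restore it slowly. Let $\iota_\delta(y)=1/y$ for $|y|\ge\delta$ and $\iota_\delta(y)=0$ otherwise, and let $\delta_n=\max(1/n,N^{-1/6})$.

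\emph{Step 3.} Relabel the output of Step 2 as $y_{n_0}$ and iterate, up to $n=N$,
\begin{equation}
y_{n+1}=H\,\iota_{\delta_n}\big(y_n/\|y_n\|\big).
\end{equation}

\begin{lemma}
\label{lem:local}
There is $n_0=n_0(k)$ such that the following holds with $Q$-probability tending to one. For all $|t|=1$ and all $y_{n_0}$ within distance $n_0^{-8}$ of $h$ up to a phase, the iterates for $M_t$ are proportional to $h+x_n$, with $\|x_n\|\le\exp(-nN^{-1/6})$ for every $n\ge n_0$.
\end{lemma}

We take $\eta=n_0^{-8}$ in Lemma~\ref{lem:amp}.

\emph{Step 4.} If $y_N$ lives on the rows, put $\hat w=1/y_N$ and $\hat z=1/(M^T\hat w)$ entrywise; otherwise exchange the roles. Return the right-hand side of~\eqref{eq:formula} at $(\hat w,\hat z)$, keeping the terms $l\le\ln N$ of the series for $\Delta^{-1/2}$. If a division by zero occurs anywhere, return zero.

The total cost is $O(N^3\ln N)$. Under $Q$, the products $\hat w_i\hat z_j$ have relative error at most $\exp(-N^{4/5})$, and the entries of $K$ are polynomially bounded. The error in the truncated series is thus $N^{O(\ln N)}\exp(-N^{4/5})$. The omitted terms are negligible by Lemma~\ref{lem:det} and Cauchy's estimate in $x$. Hence
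\begin{equation}
\label{eq:output}
\per M/\mathcal A(M)=(1+o(1))\,R\qquad\text{in $Q$-probability.}
\end{equation}

\section{From moments to the Gibbs measure}

We now prove the two theorems. For $L>0$, let $\mathcal G_L$ be the set of matrices with a scaling such that:
\begin{itemize}
\item[(a)] for all $|t|=1$, the algorithm applied to $M_t$, with Step 3 continued indefinitely, converges to this scaling;
\item[(b)] on $|x|,|t|\le1/\theta$, the function $\Delta(x,t)$ has no zeros and $|\ln\Delta(x,t)|\le L$;
\item[(c)] $|u-u_0|$ and $|u'-u_0|$ are at most $L/\sqrt N$.
\end{itemize}
This event increases with $L$ and is invariant under $G\to tG$. On it, $1/C_L\le V\le C_L$. By Lemmas~\ref{lem:det}, \ref{lem:amp} and~\ref{lem:local}, Eq.~\eqref{eq:one} and Fatou's lemma, there are numbers $\eta_L$, tending to zero as $L\to\infty$, such that
\begin{equation}
\label{eq:lower}
Q(\mathcal G_L)\ge1-\eta_L-o(1),\qquad \E_Q[V;\mathcal G_L]\ge1-\eta_L-o(1).
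\end{equation}

By (a) at $t=1$, a matrix has at most one scaling in $\mathcal G_L$. Let $\mathcal S_L$ be the set of matrices that have one. For any set $E$ of matrices, Eqs.~\eqref{eq:KR} and~\eqref{eq:input} give
\begin{equation}
\label{eq:transfer}
\E_Q\big[V|R|^{2k};\mathcal G_L\cap E\big]=(1+o(1))\,P_k(\mathcal S_L\cap E)\le1+o(1).
\end{equation}

Next we claim that
\begin{equation}
\label{eq:linear}
\E_Q[V(R-1);\mathcal G_L]\to0 .
\end{equation}
By invariance we may replace $V(R-1)$ by the average of $V(t)(R(t)-1)$ over the unit circle. This average equals $\sum_{s\ge0}V_{-s}R_s$, where $V_s$ are the Fourier coefficients of $V(t)$ and $R_s$ the Taylor coefficients of $R(t)-1$. As a function of $t$, $V(t)$ is proportional to $|\Delta(1,t)^{1-k/2}|^2$, so (b) and (c) give $|V_{-s}|\le C_L\theta^s$. By~\eqref{eq:transfer} and Parseval's identity, $\E_Q[|R_s|^2;\mathcal G_L]\le C_L$ for all $s$. Lemma~\ref{lem:taylor} then gives $\E_Q[|R_s|;\mathcal G_L]\to0$ for each $s$, and~\eqref{eq:linear} follows by dominated convergence. Averages over the phase of the noise are also used in Refs.~\cite{EM,KL}, there to count zeros.

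By convexity,
\begin{equation}
|R|^{2k}\ge1+k(|R|^2-1)=1+2k\,\mathrm{Re}(R-1)+k|R-1|^2 .
\end{equation}
Multiply by $V$, average over $\mathcal G_L$, and use~\eqref{eq:lower}--\eqref{eq:linear}. We obtain
\begin{equation}
k\,\E_Q\big[V|R-1|^2;\mathcal G_L\big]\le\eta_L+o(1).
\end{equation}
The left-hand side increases with $L$, so it tends to zero for each fixed $L$. Thus $R\to1$ in $Q$-probability.

Contiguity is now immediate. Suppose that $Q(E_N)\to0$. Applying~\eqref{eq:transfer} to the complement of $E_N$, and using $R\to1$, $V\le C_L$ and~\eqref{eq:lower}, we get $P_k(E_N^c)\ge1-\eta_L-o(1)$ for every $L$. Conversely, suppose that $P_k(E_N)\to0$. Then~\eqref{eq:transfer} shows that $\mathcal G_L\cap E_N\cap\{|R|>1/2\}$ has vanishing $Q$-probability for every $L$, and so $Q(E_N)\to0$.

It remains to check the assertions of the theorems under $Q$. Formula~\eqref{eq:formula} is $R\to1$, the algorithm is correct by~\eqref{eq:output}, and the singular values were found in Sec.~IV\,A. Finally, $\ln|p|$ is bounded in probability, so the expression for $Y$ in Sec.~III\,B gives
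\begin{equation}
\frac1N\ln Y=\frac1N\ln\frac{N!}{\sigma^N}-\frac1N\sum_i\ln(N^2\alpha_i\beta_i)+o(1)\to2\,\E\ln\xi_1-\ln k-1=\Lambda'(k).
\end{equation}
This completes the proofs of Theorems~\ref{thm:alg} and~\ref{thm:planted}.

Two consequences are worth recording. First, by~\eqref{eq:limits}, $N^{-1}\ln(|\per M|/\|M\|^N)$ tends to $\E\ln\xi_1-\ln(k+1)-1<-1$, as announced in the Introduction.

Second, the results have a microcanonical form. Since $Y^k=\int_0^Yky^{k-1}dy$, the Gibbs measure is the mixture of the conditioned laws $P(\,\cdot\,|Y>y)$ with weight $ky^{k-1}P(Y>y)\,dy/\langle Y^k\rangle$. By~\eqref{eq:limits}, this weight concentrates on $y=e^{N\Lambda'(k)+o(N)}$. By Markov's inequality, outside a set of thresholds $y$ of vanishing weight, Theorem~\ref{thm:alg} and the limits~\eqref{eq:limits} also hold for a Gaussian matrix conditioned on $Y>y$.

\section{Implications for the experiments}

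We adopt the Gaussian model of dilute boson sampling, in which the probability of an output pattern, in units of its mean, has the law of $Y$. The linear cross-entropy estimator averages $Y$ over the observed patterns. For an ideal sampler its ensemble-averaged second moment per sample is $\langle Y^3\rangle$. This is the origin of the sample cost of order $(4/3)^N/N$ found in Ref.~\cite{FMPPS}.

Our theorems at $k=3$ identify the patterns responsible. All but a vanishing fraction of $\langle Y^3\rangle$ comes from matrices with $N^{-1}\ln Y$ close to $\Lambda'(3)\simeq0.414$ and with $\lambda_1$ close to $4/\sqrt3\simeq2.31$, well above the bulk edge $2$. For these matrices the probability, and even the complex amplitude, can be computed classically with vanishing relative error.

This does not conflict with the conjectured hardness of sampling. Because $\langle Y;Y>y\rangle\le\langle Y^3\rangle/y^2$, such patterns occur with average total probability at most $e^{-0.53N}$ for large $N$. Typical outputs correspond to $k=1$, and the mean score to $k=2$. Our results cover neither.

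\section{Conclusions}

For complex Gaussian entries and fixed integer $k\ge3$, the matrices that dominate $\langle|\per M|^{2k}\rangle$ are, up to contiguity, Gaussian matrices with one planted scaling. The scaling is visible in the singular values, can be recovered in polynomial time, and determines the permanent up to a factor $1+o(1)$.

The number $v=1/(k-1)$ controls both the convergence of the series for $\Delta^{-1/2}$ and the mean-square contraction of the linearized Sinkhorn iteration. It reaches one at $k=2$, exactly where the replica-symmetric saddle of Ref.~\cite{FMPPS} loses stability. This suggests that $k=2$ is also a computational threshold, but we prove no hardness statement. Our argument gives no rate for the error or the failure probability, and it does not treat real entries or Hafnians.

\appendix
\section*{Appendix}

{\bf Monotonicity}--- Let $g,g'$ be independent centered circular Gaussian vectors, and $F$ an entire function of at most exponential growth. Then $\E_{g'}F(g+g')=F(g)$. By Jensen's inequality, $\E|F(g)|^{2\ell}$, $\ell\ge1$, can only increase when the covariance of $g$ increases. We use this repeatedly.

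\medskip
{\bf The determinant (Lemma~\ref{lem:det})}--- Following the scheme of Ref.~\cite{BCG}, we prove tightness and then identify the coefficients.

Let $G_0$ be circular Gaussian with covariance $S\otimes S'$, where $S,S'$ are real. By orthogonal invariance we may take them diagonal. The Cauchy--Binet formula expands $\det(1-xG_0^TG_0)$ in squares of minors, which are mutually orthogonal by phase symmetry. A standard $s\times s$ Gaussian determinant has fourth absolute moment $s!(s+1)!$. Hence
\begin{equation}
\label{eq:CB}
\E|\det(1-xG_0^TG_0)|^2\le\sum_{s\ge0}(s+1)\big(|x|^2\tr S^2\,\tr S'^2\big)^s .
\end{equation}
The same expansion shows that, for $G_0=\zeta ab^T+tG$, the determinant has degree at most two in $\zeta$. Its squared modulus at $\zeta=-1$ is therefore at most a constant, depending on $\epsilon$, times its average over a complex Gaussian $\zeta$ of variance $\epsilon^2$. For such $\zeta$, the covariance of $G_0$ is at most $(|t|\Sigma+\epsilon aa^T)\otimes(|t|\Sigma'+\epsilon bb^T)$. Take $\epsilon$ small. By monotonicity, \eqref{eq:CB}, \eqref{eq:typical} and $v<\theta^3$, the quantity $\E|\Delta(x,t)|^2$ is bounded on a polydisc of radius larger than $1/\theta$. This gives tightness.

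In Wick's formula for a joint moment of the $\tr(G^TG)^l$ and their conjugates, each pairing gives a product of loops $\tr\Sigma^{2j}$ and $\tr\Sigma'^{2j}$. The operator norms of $\Sigma,\Sigma'$ tend to zero, so only pairings with all $j=1$ survive. These match each trace with a conjugate trace of the same length, in one of $2l$ ways, each of weight $v^{2l}+o(1)$. Thus the traces converge jointly to $\sqrt{2l}\,v^l\zeta_l$.

In $\tr(K_t^TK_t)^l$, the term without $G$ tends to $v^{2l}$. Every mixed term contains as a factor an open word, such as $a^TGb$ or $a^TGG^Ta$, with at least one $G$. Each Wick pairing in the second moment of such a word contains a factor $a^T\Sigma^ja$ or $b^T\Sigma'^jb$ with $j\ge1$, so it tends to zero. Hence $\tr(K_t^TK_t)^l=v^{2l}+t^{2l}\tr(G^TG)^l+o(1)$, which identifies all Taylor coefficients of $\Delta(x,t)$ in the limit.

\medskip
{\bf Taylor coefficients (Lemma~\ref{lem:taylor})}--- For homogeneous polynomials $F,F'$ of degree $d$ in $N$ variables, put $(F,F')_K=F(\partial_x)F'(\partial_y)\,e^{x^TKy}|_{x=y=0}$. Let $e_d$ be the elementary symmetric polynomial, and $E_d$ the degree-$d$ part of $\exp(-\frac12\sum_ix_i^2)$. Then
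\begin{equation}
\label{eq:twoseries}
p(t)=\sum_{d=0}^Nc_d\,(e_d,e_d)_{K_t},\quad c_d=\frac{N^d(N-d)!}{N!},\qquad
\Delta(x,t)^{-1/2}=\sum_{d\ \mathrm{even}}x^{d/2}(E_d,E_d)_{K_t}.
\end{equation}
The first identity holds because $(e_d,e_d)_K$ is the sum of all $d\times d$ subpermanents. The second is elementary for diagonal $K$, follows for real $K$ by orthogonal invariance, and is coefficientwise a polynomial identity.

Fix $s$, write $d=j+s$, and let $F^a(x)$ be the coefficient of $\zeta^j$ in $F(\zeta a+x)$. The coefficient of $t^s$ in $(F,F')_{K_t}$ is $(-1)^jj!\,(F^a,F'^b)_G$. By Wick's formula its $L^2$ norm is
\begin{equation}
\label{eq:norm}
j!\,\sqrt{s!}\;\|F^a\|_\Sigma\,\|F'^b\|_{\Sigma'},
\end{equation}
where $\|\cdot\|_\Sigma$ is the $L^2$ norm for a circular Gaussian $x$ of covariance $\Sigma$. Note that $\sum_ix_i=\sum_ia_i=0$ and $\Sigma\le\diag\nu$.

Let first $j$ be fixed and $|\zeta|=1$. By monotonicity and~\eqref{eq:typical}, the power sum $\sum_i(\zeta a_i+x_i)^l$ is bounded in $L^2$ for $l=2$ and tends to zero for $l\ge3$. The same holds in every $L^\ell$, since these are Gaussian polynomials of fixed degree. The power sum with $l=1$ vanishes. Newton's identities then give $\|e_d^a-E_d^a\|_\Sigma\to0$, with $\|E_d^a\|_\Sigma$ bounded. Since $c_d\to1$, the $t^s$ coefficients of the two series~\eqref{eq:twoseries}, at $x=1$, agree term by term in the limit.

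The tail of the second series is controlled by Lemma~\ref{lem:det} and Cauchy's estimate. For the first we adapt an arithmetic--geometric mean argument of the kind used by Roos~\cite{Roos}. Insert the factor $\prod_ie^{-x_i}=1$ and apply monotonicity. For any $\zeta$ and large $N$,
\begin{equation}
\E\Big|\prod_i(1+\zeta a_i+x_i)\Big|^2\le\prod_i\sum_{l\ge0}\frac{\nu_i^l}{l!}\,|1+\zeta a_i-l|^2\le C\Big(1+\frac{\theta|\zeta|^2}N\Big)^N .
\end{equation}
Indeed, the $i$-th factor is at most $|1+\zeta a_i|^2+C\nu_i|\zeta a_i|^2+C\nu_i^2$, and the sum of these is at most $N+\theta|\zeta|^2+C$. The average of the left-hand side over the phase of $\zeta$ is at least $|\zeta|^{2j}\|e_d^a\|_\Sigma^2$. Optimizing $|\zeta|$ gives
\begin{equation}
\|e_d^a\|_\Sigma^2\le C\,\theta^j\,\frac{N^{N-j}}{j^j(N-j)^{N-j}} .
\end{equation}
Now $c_{j+s}\le(j+s)^sc_j$, and $N^N\le C\sqrt{j+1}\,\binom Njj^j(N-j)^{N-j}$ by Stirling's formula. By~\eqref{eq:norm}, the $j$-th term of the $t^s$ coefficient of $p$ has $L^2$ norm at most $C_s(j+1)^{s+1}\theta^j$, uniformly in $N$.

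Thus each coefficient of $p(t)-\Delta(1,t)^{-1/2}$ tends to zero. The coefficients of $\Delta(1,t)^{1/2}$ are bounded in probability, and the lemma follows.

\medskip
{\bf Message passing (Lemma~\ref{lem:amp})}--- We first work at $t=1$, and derive the state evolution by Gaussian conditioning~\cite{Bolthausen,BM}. Consider~\eqref{eq:amp} started from the planted vectors, $y_0=h$, $\phi_{-1}=f$, $\tau_0=0$. Let the $F_j$ be any smooth Lipschitz functions, and the $\tau_j$ numbers, such that
\begin{equation}
\label{eq:SE}
\E[\bar f\,F_j(h+\tau_jZ)]=1,\qquad \tau_{j+1}^2=\E|F_j(h+\tau_jZ)|^2-1 .
\end{equation}
Apply Gram--Schmidt on each side to $f$ and the successive $\phi_j$, $j\ge0$, obtaining unit vectors $d_j$ (chosen arbitrarily if a residual vanishes). Below, $\sum^{\rm same}$ and $\sum^{\rm opp}$ run over $0\le i\le j$ with the same and the opposite parity as $j$, and $o(1)$ refers to the norm.

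Reveal the vectors $Wd_j$ in order. The components of $Wd_j$ along the earlier $\bar d_i$ are known by symmetry. Apart from these finitely many directions and $\bar f$, it is a fresh standard Gaussian vector $Z_j$. So $Wd_j=Z_j+\sum^{\rm opp}(Z_i\cdot d_j)\bar d_i+o(1)$. We also have $Z_i\cdot f\to0$, and $Z_i\cdot d_l\to0$ for $l<i$. Therefore
\begin{equation}
\label{eq:cond}
W\phi_j=\sum\nolimits^{\rm same}(\bar d_i\cdot\phi_j)Z_i+\sum\nolimits^{\rm opp}(Z_i\cdot\phi_j)\bar d_i+o(1).
\end{equation}

Assume inductively that $\bar f\cdot\phi_{j-1}\to1$ and $y_j=h+\sum^{\rm opp}m_iZ_i+o(1)$, with $m_i=\bar d_i\cdot\phi_{j-1}$ and $\sum|m_i|^2\to\tau_j^2$. The law of large numbers, uniform over bounded $m_i$ by Lipschitz continuity, gives
\begin{equation}
\bar f\cdot\phi_j\to1,\qquad \|\phi_j\|^2\to1+\tau_{j+1}^2,\qquad Z_i\cdot\phi_j=\chi_j\bar m_i+o(1),\qquad h^\perp\cdot\phi_j\to\chi_j .
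\end{equation}
The last two relations are integrations by parts, in $Z_i$ and in $h$. For the last one, note that the derivative in $\bar h$ of the logarithm of~\eqref{eq:prior} is $k/\bar h-h$, the limiting form of $-h^\perp$. The second sum in~\eqref{eq:cond} is therefore $\chi_j(\bar\phi_{j-1}-\bar f)+o(1)$. Inserting this in~\eqref{eq:H} and~\eqref{eq:amp} closes the induction. In particular $\|y_j-h\|\to\tau_j$.

Next we show that the functions $F_\tau$ drive $\tau$ to zero. We have $x\psi''+(1+x)\psi'=k\psi$. For $k>2$, Kummer's transformation shows that $\psi$ and its first three derivatives are positive on $x\ge0$. In particular $(1+x)\omega\le k$ and $x\omega'$ is bounded, so $F_\tau$ is Lipschitz. The differential equation also gives
\begin{equation}
\frac d{dx}\Big\{x^2e^x\big[(k-1)\psi'^2-k\psi\psi''\big]\Big\}=xe^x\psi'\,(x\psi'''+2\psi'')\ge0 .
\end{equation}
Hence $\psi\psi''\le(1-1/k)\psi'^2$, and so
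\begin{equation}
\label{eq:riccati}
k\le(1-1/k)\,x\omega^2+(1+x)\,\omega .
\end{equation}
The variable $x=q|y|^2/\tau^2$ has density $\tau^2(1-q)^k\psi(x)e^{-\tau^2x}$. Integrating by parts, $\E\,\omega=\tau^2[1-(1-q)^k]$ and $\E[x\omega]=\tau^2\E x-1=kq$. By~\eqref{eq:denoiser}, $\E[x\omega^2]=k(1-q)q'$. Averaging~\eqref{eq:riccati} yields
\begin{equation}
1-q'\le(1-q)\,\frac{1-(1-q)^{k-1}}{(k-1)\,q}.
\end{equation}
The fraction is continuous and less than one on $0<q\le1$. Thus $\tau\to0$ under iteration, and we fix $T$ so that $\tau_T<\eta/4$ when $\tau_0^2=v$.

To connect the planted start with Step 1 we use a preliminary linear phase, as in Ref.~\cite{MV}. Take $F_j(y)=\bar y/\sqrt k$ for $j<T_0$, with $T_0$ even. This satisfies~\eqref{eq:SE} with $\tau_{j+1}^2=(1+\tau_j^2)/k$, which tends to $v$. With $y_{-1}=\sqrt k\bar f$, the recursion is $y_{j+1}=H\bar y_j/\sqrt k-y_{j-1}/k$, up to $o(1)$. Its solution is $y_{j-1}=k^{-j/2}U_j(\mathcal H/2)\,y_{-1}$, where $U_j$ is the Chebyshev polynomial of the second kind and $\mathcal Hy=H\bar y$.

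As $j\to\infty$, the multiplier $k^{-j/2}U_j(\lambda/2)$ tends to $k/(k-1)$ at $\lambda=\sqrt k+1/\sqrt k$, and to zero uniformly on $[0,2]$. Moreover, $\|y_j\|^2$ approaches $k+1+v=k^2/(k-1)$. So, as $N\to\infty$ and then $T_0\to\infty$, the state $(y_{T_0},\phi_{T_0-1},\tau_{T_0})$ approaches~\eqref{eq:init}, for a suitable choice of the phase in $(e^{i\vartheta}\pi,e^{-i\vartheta}\pi')$.

Continue for $T$ steps with the functions $F_\tau$, which also satisfy~\eqref{eq:SE}. These steps commute with the change of phase. They are Lipschitz in the vectors and continuous in $\tau$, uniformly in $N$. Step 2 therefore ends within $\eta/2$ of $h$, up to a phase, with probability tending to one.

The same holds for each fixed $t$. Since $W$ has bounded operator norm and the top singular value is isolated, the output modulo phase is Lipschitz in $t$, uniformly in $N$. A finite net on the circle completes the proof.

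\medskip
{\bf A restricted norm bound}--- We now prepare the proof of Lemma~\ref{lem:local}. Fix $0<c<1/4$ with $6+8c<2k+2$. By~\eqref{eq:prior}, with probability tending to one, on both sides
\begin{equation}
\label{eq:hmom}
\frac1N\sum_i|h_i|^{-6-8c}\le C,\qquad \frac{\kappa^2}N\sum_i|h_i|^{-4}\le\theta^3 ,
\end{equation}
the second quantity having limit $v$. For $\delta=\delta_n$, $n\ge n_0$, let $s$ be $\delta^{4+2c}$ rounded up to a multiple of $1/N$. Let $D$ be diagonal, with $D_i=-\kappa/h_i^2$ if $|h_i|\ge A\delta$ and $D_i=0$ otherwise, where $A=4\sqrt{k+2}$. Then $|D_i|\le\delta^{-2}$, and $\|D\bar f\|,\|Dh^\perp\|\le C$.

Call a vector \emph{admissible} if it has at most $sN$ nonzero entries, or equals $D\bar f$ or $Dh^\perp$. We claim that, if $n_0$ is large, then with probability tending to one
\begin{equation}
\label{eq:restricted}
|x\cdot W(DW)^my|\le\delta^{-c/4}\sqrt s\;\theta^m\|x\|\|y\|
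\end{equation}
for all these $\delta$, all $0\le m\le\ln^2\delta$, and all admissible $x,y$. This statement is unchanged under $W\to tW$.

Fix unit vectors $x,y$ and let $F=x\cdot W(DW)^my$. To bound $\E|F|^{2\ell}$, monotonicity allows us to replace $W$ by the unprojected $X$. The product $F^\ell$ contains $I=\ell(m+1)$ entries of $X$, each with two indices. The factors $D$ join $2\ell m$ of these $2I$ indices in a partial matching $\mathfrak m$. A Wick pairing carries the corresponding matching of $\bar F^\ell$ to a partial matching $\mathfrak m'$ of the same indices. Each $\mathfrak m'$ arises from at most $2^\ell\ell!$ pairings, since two such pairings differ by a symmetry of $\ell$ disjoint paths.

The union of $\mathfrak m$ and $\mathfrak m'$ consists of paths and cycles. A path with $j$ edges contributes at most $\delta^{-2j}$ in modulus. By~\eqref{eq:hmom}, a cycle with $j$ edges contributes at most $\Omega\,\delta^{-2j}$, where $\Omega=N\theta^3\delta^4\ge1$.

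To sum over $\mathfrak m'$, complete $\mathfrak m$ to a perfect matching by $\ell$ marked edges. Give each perfect matching of the $2I$ indices a factor $\Omega$ for every cycle without marked edges that it forms with this completion. Adding the unmarked edges one at a time shows that the total weight is $(2\ell-1)!!\prod_{j=\ell}^{I-1}(\Omega+2j)$. Each $\mathfrak m'$ has $(2\ell-1)!!$ completions, and each perfect matching completes $\binom I\ell$ of them. Hence
\begin{equation}
\E|F|^{2\ell}\le N^{-I}\,\delta^{-4\ell m}\,2^\ell\ell!\binom I\ell(\Omega+2I)^{\ell m}\le\Big(\frac{2I}N\Big)^\ell\Big(\theta^3+\frac{2I}{N\delta^4}\Big)^{\ell m}.
\end{equation}

Take $\ell=\lceil CsN|\ln\delta|\rceil$ with $C$ large. Then $I/N\le Cs|\ln\delta|^3$, and the last bracket is at most $\theta^2$ for small $\delta$. By Markov's inequality, $|F|\le e\sqrt{2I/N}\,\theta^m$ except with probability $e^{-2\ell}$. The unit spheres of the admissible subspaces have $1/4$-nets with at most $(C/s)^{sN}$ points in all. A union bound gives~\eqref{eq:restricted} for given $\delta$ and $m$, except with probability $e^{-sN}\le\exp(-N^{1/4})$. There are at most $N$ pairs $(\delta,m)$, so the claim follows.

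Put $\|r\|_*=\|r\|+s^{-1/2}N^{-1}\sum_i|r_i|$. Sorting the entries of $r$ by modulus and cutting them into blocks of $sN$, as in Ref.~\cite{CRT}, writes $r$ as a sum of admissible vectors whose norms add up to at most $\|r\|_*$. So~\eqref{eq:restricted} holds for every $y$, with $\|y\|_*$ in place of $\|y\|$.

\medskip
{\bf Sinkhorn iteration (Lemma~\ref{lem:local})}--- We work on the event just described; the argument is deterministic. Let $\|g\|_{(n)}$ be the root mean square of the $sN$ largest entries of $g$, with $s$ taken at $\delta_n$. Note that $\|g\|\le\|g\|_{(n)}$. Put $\epsilon_n=\delta_n^{2+3c}\exp(-nN^{-1/6})$. We prove by induction that $y_n$ is proportional to $h+x_n$, where $x_n=\mu_n\bar f+g_n$ and
\begin{equation}
\label{eq:induction}
|\mu_n|\le\epsilon_n,\qquad \|g_n\|_{(n)}\le\delta_n^{-c/2}\epsilon_n .
\end{equation}
This implies the lemma. At $n_0$ it holds with $\mu_{n_0}=0$ and $\|g_{n_0}\|\le n_0^{-8}$.

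Assume~\eqref{eq:induction} up to $n$. Write $\delta,s,D,\epsilon$ for the values at $n$, and put $j_0=\max(n_0,n-\lfloor\ln^2\delta\rfloor)$. For $j_0\le j\le n$ we have $\delta\le\delta_j\le2\delta$, and therefore $|\mu_j|\le C\epsilon$ and $\|g_j\|_{(n)}\le C\delta^{-c/2}\epsilon$.

The vector to which $H$ is applied at step $j$ is proportional to $f+\phi_j:=\kappa\,\iota_{\delta'}(h+x_j)$, where $\delta'=\delta_j\|h+x_j\|$ lies between $\delta$ and $A\delta/2$. Write $\phi_j=Dx_j+r_j$. Dropping the index $j$, we bound $r$ on three sets of sites.
\begin{itemize}
\item If $|h_i|<A\delta$, then $|r_i|\le C/|h_i|$. By~\eqref{eq:hmom} these sites contribute at most $C\delta^{2+4c}$ to $\|r\|_*$, and there are none when $\delta=N^{-1/6}$. In both cases the contribution is at most $C\delta^c\epsilon$.
\item Let $|h_i|\ge A\delta$, so that $|\mu f_i|\le|h_i|/4$, and let $i$ be one of the $sN$ sites with largest $|g_i|$. If $|x_i|\le|h_i|/2$, then $|r_i|\le C|x_i|^2/|h_i|^3$. Otherwise $|g_i|\ge|h_i|/4$ and $|r_i|\le C\delta^{-2}|g_i|$. In both cases $|r_i|\le C\delta^{-2}|g_i|+C|\mu|^2|h_i|^{-5}$.
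\item At the remaining sites $|g_i|\le\|g\|_{(n)}\le\delta$, so $|r_i|\le C\|g\|_{(n)}^2|h_i|^{-3}+C|\mu|^2|h_i|^{-5}$.
\end{itemize}
By~\eqref{eq:hmom}, the vectors $|h|^{-3}$ and $|h|^{-5}$, restricted to $|h_i|\ge A\delta$, have $\|\cdot\|_*$ at most $Cs^{-1/2}$. Altogether,
\begin{equation}
\label{eq:residual}
\|r_j\|_*\le C\Big[\delta^c\epsilon+\delta^{-2}\sqrt s\,\|g_j\|_{(n)}+s^{-1/2}\big(\|g_j\|_{(n)}^2+|\mu_j|^2\big)\Big]\le C\delta^{c/2}\epsilon .
\end{equation}

By~\eqref{eq:H}, the next iterate is given by
\begin{equation}
\mu_{j+1}=\gamma_j\,h^\perp\cdot\phi_j,\qquad g_{j+1}=\gamma_j\,tW\phi_j,\qquad \gamma_j=(1+\bar f\cdot\phi_j)^{-1}.
\end{equation}
Since $\|\phi_j\|\le C\delta^c$, any product of the $\gamma_j$ over the window $j_0\le j\le n$ has modulus at most $2$.

Unroll the recursion for $g$ back to $j_0$. For $j\in\{n,n+1\}$, $j>j_0$, and admissible $x$, Eqs.~\eqref{eq:restricted} and~\eqref{eq:residual} give
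\begin{equation}
\label{eq:unroll}
\frac{|x\cdot g_j|}{\sqrt s\,\|x\|}\le2\delta^{-c/4}\Big[\sum_{i=j_0}^{j-1}\theta^{j-1-i}\big(C|\mu_i|+\|r_i\|_*\big)+\theta^{j-1-j_0}\|Dg_{j_0}\|_*\Big]\le C\delta^{-c/4}\epsilon .
\end{equation}
To bound the last term in the bracket we used $\|Dg_{j_0}\|_*\le2\delta^{-4-c}\|g_{j_0}\|$. If $j_0>n_0$, the power of $\theta$ is at most $\delta^5$. If $j_0=n_0$, then $n\le2n_0$ and $\|g_{j_0}\|\le C\delta^8$.

Taking the supremum over sparse $x$ gives $\|g_{n+1}\|_{(n)}\le C\delta^{-c/4}\epsilon$. For large $n_0$, this is the second bound in~\eqref{eq:induction} at $n+1$. Taking $x=Dh^\perp$ gives $|Dh^\perp\cdot g_n|\le\delta\epsilon$, which for $n=n_0$ holds directly. Finally,
\begin{equation}
h^\perp\cdot D\bar f=\frac1N\sum_{|h_i|\ge A\delta}\big(|f_i|^4-|f_i|^2\big)=v+o(1)+O(\delta^2),
\end{equation}
which is less than $\theta$ in modulus. Hence
\begin{equation}
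|\mu_{n+1}|\le(1+C\delta^c)\,(\theta+C\delta^{c/2})\,\epsilon\le\epsilon_{n+1},
\end{equation}
because $\epsilon_{n+1}/\epsilon_n$ is arbitrarily close to one for large $n_0$ and $N$. This closes the induction.

\end{document}
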